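\documentclass[article]{siamart250211}
\newsiamremark{assumption}{Assumption}
\newsiamremark{remark}{Remark}
\usepackage{amssymb,amsmath}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\PbT}{\mbox{\rm (P$_T$)}}
\newcommand{\PbTn}{\mbox{\rm (P$_{T,\nu}$)}}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\uadt}{U_{{\rm ad},T}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}

\title{Finite-Horizon Approximation Can Fail at Strict $L^2$-Local Solutions of Ball-Constrained Semilinear Parabolic Control Problems without Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Failure of Finite-Horizon Approximation}{}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon tracking problems for semilinear parabolic equations in which the control is free of cost and lies, at each time, in a ball of $L^2(\omega)$. Casas and Jork showed that every strict \emph{strong} local solution is a limit of local solutions of the finite-horizon problems. We prove that this does not extend to strict local solutions in the $L^2$ sense, although these suffice when a Tikhonov term is present. In each dimension $n\le3$ we construct a problem, with an analytic nonlinearity, a smooth target, and a control acting on a subdomain, that has a strict $L^2$-local solution which is not strong. For every long horizon $T$, the states of all finite-horizon local solutions keep a fixed positive distance from its state. For this example we also find how large a Tikhonov parameter must be to restore the approximation. Up to constant factors the threshold is $e^{-8\mu T}$, with an explicit number $\mu$.
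\end{abstract}

\begin{keywords}
semilinear parabolic equation, infinite time horizon, strong local solution, singular control, Tikhonov regularization, counterexample
\end{keywords}

\begin{MSCcodes}
35K58, 49K20, 49K40
\end{MSCcodes}

\section{Introduction}\label{S1}

This paper asks which local solutions of an infinite-horizon control problem for a semilinear parabolic equation can be recovered by truncating the horizon. For costs with a Tikhonov term the truncation was analyzed by Casas and Kunisch \cite{CK2022,CK2023,CK2026}. There, a control that is strictly optimal among the admissible controls in an $L^2$ ball is a limit of finite-horizon local solutions; see \cite[section 4]{CK2023}. Casas and Jork \cite{CJ} removed the Tikhonov term. Their approximation theorem \cite[section 4]{CJ} assumes more about the control. It has to be a strict \emph{strong} local solution, that is, strictly optimal among all admissible controls whose states are uniformly close to its own. We show that this change of hypothesis is unavoidable for the $L^2$-ball constraints considered in \cite{CJ}.

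Strong local solutions entered the control of partial differential equations through \cite{BBS,BS}. Their relation to local solutions in the sense of Lebesgue norms is discussed in \cite{CM,CT,DJV}. The two notions agree at bang-bang controls, because admissible sequences converging weakly to such a control converge in norm \cite[Theorem 2.8]{DW}. The second-order sufficient conditions of \cite{CJ,CM} yield both properties at once. A counterexample must therefore be singular and degenerate. The closest negative result that we know is due to Dom\'inguez Corella and Wachsmuth \cite[section 4]{DW}: under pointwise constraints, a strict local minimizer that is not bang-bang is unstable in norm under suitably chosen linear perturbations. In the present paper the perturbation is prescribed, and even the states fail to converge. We are not aware of an earlier example that separates the two notions of local solution for a semilinear tracking problem with convex control constraints only.

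We obtain three results for one explicit problem in each dimension $n\in\{1,2,3\}$.
\begin{itemize}
\item The problem has a control $\bar u$, with state $\bar y$, such that $J(u)\ge J(\bar u)+\|y_u-\bar y\|_{L^2}^{8/3}$ for all admissible $u$ in an $L^2$ ball around $\bar u$. Nevertheless $\bar u$ is not a strong local solution (Theorem \ref{T3.1}).
\item For all large $T$, the state of every local solution of the truncated problem, in either sense, is at distance at least $\varepsilon$ from $\bar y$. The number $\varepsilon>0$ does not depend on $T$ (Theorem \ref{T4.2}).
\item This lower bound survives the addition of a Tikhonov term with parameter $\nu\le\nu_*e^{-8\mu T}$, and it fails for $\nu^*e^{-8\mu T}\le\nu\le1$ (Theorems \ref{T4.2} and \ref{T4.3}). Here $\nu_*,\nu^*$ are positive constants and $\mu\approx6.9$ is defined in \eqref{E2.3}.
\end{itemize}
For comparison, Theorem \ref{T4.1} shows that a Tikhonov parameter that vanishes slowly enough recovers every strict $L^2$-local solution of every problem in the class. Our example does not satisfy the second-order condition of \cite{CJ}, so it contradicts nothing in that paper. It uses ball constraints on a proper subdomain, and we make no claim about box constraints.

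The mechanism is as follows. The second variation vanishes in the direction of a function $z_0$ that jumps across the boundary of the control region. A control of norm $R$ can produce the state $sz_0$ only up to a boundary layer, which costs an amount of order $R^{-2/3}|s|^{8/3}$. Reversing the control near a degenerate switching time gains an amount of order $|s|^{8/3}$. The cost prevails for small $R$ and the gain prevails for large $R$, while the state is of size $|s|$ in both cases. To construct $z_0$ we combine the flat parametrization of the heat equation \cite{LMR}, the spectral factorization used for cheap control \cite{Francis}, and the probabilistic reading of infinite products familiar from convolution transforms \cite{HW}.

Section \ref{S2} contains the assumptions and the data of the example. Section \ref{S3} analyzes the local optimality of $\bar u$, and Section \ref{S4} treats the finite-horizon problems. The function $z_0$ is constructed in Appendix \ref{SA}.

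The problem under study is
\[
\Pb\quad\min_{u\in\uad}J(u):=\frac12\int_Q(y_u-y_d)^2\dx\dt,
\]
where $Q=\Omega\times(0,\infty)$ and the state $y_u$ solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{l}\partial_ty+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q,\\
\partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0\ \text{ in }\Omega.\end{array}\right.
\end{equation}
With $Q_\omega=\omega\times(0,\infty)$, the admissible set is
\[
\uad=\{u\in L^2(Q_\omega):\|u(t)\|_{L^2(\omega)}\le\gamma(t)\text{ for a.a. }t>0\}.
\]
For $0<T\le\infty$ let $Q_T=\Omega\times(0,T)$, and let $\uadt$ consist of the restrictions of admissible controls to $(0,T)$. For $\nu\ge0$ we consider
\[
\PbTn\quad\min_{u\in\uadt}J_{T,\nu}(u):=\frac12\int_{Q_T}(y_u-y_d)^2\dx\dt+\frac\nu2\int_0^T\!\!\int_\omega u^2\dx\dt.
\]
When $\nu=0$ we write \PbT{} and $J_T$. These are the truncated problems of \cite{CJ}.

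\section{Assumptions and preliminary results}\label{S2}

We work within the hypotheses of \cite{CJ}.

\begin{assumption}\label{A2.1}
The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, and $\omega\subset\Omega$ has positive measure. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is symmetric and uniformly elliptic, with bounded coefficients and $0\le a_0\not\equiv0$. Moreover, $f\in C^2(\mathbb R)$, $f'\ge0$, $f(0)=0$, $y_0\in L^\infty(\Omega)$, and $0<\gamma\in L^1(0,\infty)\cap L^\infty(0,\infty)$. Finally, $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ for some finite $p\ge2$ with $p>4/(4-n)$.
\end{assumption}

We write $\|\cdot\|_E$ for the norm of $L^2(E)$ and $Q^T=\Omega\times(T,\infty)$. Controls are extended by zero outside $\omega$.

We use three facts established in \cite[section 2]{CJ}. First, \eqref{E1.1} has a unique solution, whose norms in $L^2(Q)$ and $L^\infty(Q)$ are bounded in terms of $\|y_0\|_{L^\infty(\Omega)}$ and the norm of $g+u\chi_\omega$ in $L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$. Second, the state and the cost are $C^2$ functions of $u\in L^2(Q_\omega)\cap L^p(0,\infty;L^2(\omega))$, and the derivative of the state solves the linearized equation. Third,
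\begin{equation}\label{E2.1}
u_k\in\uad,\ \ u_k\rightharpoonup u\text{ in }L^2(Q_\omega)\quad\Longrightarrow\quad\|y_{u_k}-y_u\|_{L^\infty(Q)}\to0.
\end{equation}
If $\Lambda>0$ is the first eigenvalue of $A$, testing \eqref{E1.1} with $y_u$ gives, for all $u\in\uad$,
\begin{equation}\label{E2.2}
\|y_u(t)\|_\Omega\le N(t):=e^{-\Lambda t}\|y_0\|_\Omega+\int_0^te^{-\Lambda(t-\tau)}\big(\|g(\tau)\|_\Omega+\gamma(\tau)\big)\,\mathrm d\tau.
\end{equation}
Since $N\in L^2(0,\infty)$, it follows that $J$ is weakly sequentially continuous on $\uad$.

\begin{definition}\label{D2.1}
A control $\bar u\in\uad$ is an $L^2$-local solution of \Pb{} if, for some $\rho>0$, we have $J(\bar u)\le J(u)$ whenever $u\in\uad$ and $\|u-\bar u\|_Q\le\rho$. It is a strong local solution if this holds with $\|y_u-y_{\bar u}\|_{L^\infty(Q)}$ in place of $\|u-\bar u\|_Q$. In either case it is strict if the inequality is strict for $u\ne\bar u$. The same terms are used for \PbTn, with $Q_T$ in place of $Q$.
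\end{definition}

By \eqref{E2.1}, every strong local solution is an $L^2$-local solution.

\subsection{A degenerate quadratic form}
We write $x=(x_1,x')$ and $\Omega'=(0,d)^{n-1}$, where $d>0$ is fixed below. For $n=1$ the factor $\Omega'$ is omitted. In our example
\begin{gather*}
\Omega=(0,2)\times\Omega',\qquad\omega=(1,2)\times\Omega',\\
Ay=-\Delta y+y,\qquad f(y)=e^y-1,\qquad y_0=0.
\end{gather*}
The uncontrolled region is $D=(0,1)\times\Omega'$. The linearization at the zero state and its adjoint are
\[
L=\partial_t-\Delta+2,\qquad L^*=-\partial_t-\Delta+2,
\]
always with Neumann boundary conditions. Let $Sv$ be the solution of $Lz=v\chi_\omega$, $z(0)=0$. The operator $S:L^2(Q_\omega)\to L^2(Q)$ is bounded and injective.

Let $Z$ be the space of all $z\in L^2(Q)$ that vanish for $t<1$ and satisfy $Lz=0$ in $D\times(0,\infty)$, with the Neumann condition on $\partial D\cap\partial\Omega$. By this we mean that the extension of $z|_{D\times(0,\infty)}$ by even reflections is a distributional solution in $(-1,1)\times\mathbb R^{n-1}\times(0,\infty)$. Nothing is required at $x_1=1$. The space $Z$ is closed, and it contains $Sv$ whenever $v=0$ for $t<1$. Finally, we put
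\begin{equation}\label{E2.3}
\mu=2+q^2,\ \text{ where }q\in\Big(\frac\pi2,\pi\Big)\text{ solves }\ q\tan q+\sqrt{4+q^2}\tanh\sqrt{4+q^2}=0.
\end{equation}

The next proposition collects the linear part of the construction. It is proved in Appendix \ref{SA}.

\begin{proposition}\label{P2.1}
There exist $d>0$, a smooth function $\phi=\phi(x_1,t)\ge0$ with support $[\frac14,\frac12]\times[1,2]$, and $z_0\in Z$ with $\|z_0\|_Q=1$ such that, with
\[
B_T(z,\tilde z)=\int_{Q_T}(1-\phi)z\tilde z\dx\dt,\qquad B=B_\infty,\qquad\epsilon_T=\|z_0\|_{Q^T},\qquad\epsilon_\infty=0,
\]
the following statements hold for suitable positive constants.
\begin{enumerate}
\item[\rm(i)] $B(z_0,z)=0$ for all $z\in Z$. Hence $\int_Q\phi z_0^2=1$, and $B_T(z_0,z_0)=-\epsilon_T^2$ for $T\ge2$. There is $T_0\in[2,\infty)$ such that for $T_0\le T\le\infty$
\[
B_T(\zeta,\zeta)\ge c_0\|\zeta\|_{Q_T}^2\quad\text{for all }\zeta\in Z\text{ with }\int_Q\phi z_0\zeta\dx\dt=0.
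\]
\item[\rm(ii)] $ce^{-\mu T}\le\epsilon_T\le Ce^{-\mu T}$ for all $T\ge0$.
\item[\rm(iii)] For $0<r\le1$ there is $v_r\in L^2(Q_\omega)$, vanishing for $t<1$, such that
\[
\|v_r(t)\|_\omega\le C_1r^{-3/2}e^{-t},\qquad\|Sv_r-z_0\|_Q^2\le Cr.
\]
\item[\rm(iv)] If $v\in L^2(Q_\omega)$ vanishes for $t<1$ and $s=\int_Q\phi z_0\,Sv$, then for $2\le T\le\infty$
\[
|s|\le C\|v\|_{Q_T}^{1/4}\|Sv-sz_0\|_{Q_T}^{3/4}.
\]
\item[\rm(v)] Let $\psi$ be the square integrable solution of $L^*\psi=(1-\phi)z_0$ in $Q$, so that $B(z_0,Sv)=\int_{Q_\omega}\psi v$ for all $v\in L^2(Q_\omega)$. The bounded continuous function $m(t)=\|\psi(t)\|_\omega$ is positive for $t<1$ and zero for $t\ge1$. For $T\ge2$ and all $z$ in the closure of the range of $S$,
\[
\Big|\int_{Q^T}z_0z\dx\dt\Big|\le C\epsilon_T\|z\|_{Q_T}.
\]
\end{enumerate}
\end{proposition}

\subsection{The data of the example}\label{S2.2}
For $0\le t<1$ let
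\[
\theta(t)=\big(t-\tfrac12\big)^3e^{-1/(1-t)},\qquad\varpi(t)=\big(t-\tfrac12\big)^4e^{-2/(1-t)},
\]
and let $\theta=\varpi=0$ for $t\ge1$. Then
\begin{equation}\label{E2.4}
\varpi\le|\theta|^{4/3}\le\tfrac12|\theta|,\qquad\int_{\{|\theta|<\tau\}}\varpi\dt\le C\tau^{5/3}\quad\forall\tau>0.
\end{equation}
For the last bound, use $|\theta|\ge e^{-4}|t-\frac12|^3$ on $(0,\frac34)$ and $\varpi\le16\theta^2$ on $(\frac34,1)$.

We take two positive parameters with
\begin{equation}\label{E2.5}
\gamma_0\le\delta_0,\qquad\gamma_1^{-2/3}\le\delta_0\gamma_0.
\end{equation}
Here $\delta_0\in(0,1)$ depends only on the objects in Proposition \ref{P2.1}. It is reduced finitely many times in the proofs, and we assume from the start that it is small enough to ensure $\gamma_1\ge2C_1$. We define
\begin{gather*}
\gamma(t)=\begin{cases}\gamma_0\varpi(t)m(t)&\text{if }t\in[0,1)\setminus\{\frac12\},\\ \gamma_1e^{-t}&\text{otherwise},\end{cases}\\
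\bar u=-\gamma_0\varpi\sign(\theta)\,\psi|_{Q_\omega},\qquad g=-\bar u\chi_\omega,\qquad\bar\varphi=\phi+\theta\psi,\qquad y_d=-L^*\bar\varphi.
\end{gather*}
For $t<1$ we have $\psi(t)=e^{(1-t)(\Delta-2)}\psi(1)$, so each derivative of $\psi$ grows at most like a power of $1/(1-t)$. Hence $\bar\varphi,y_d\in C^\infty(\bar Q)$ and $g\in L^\infty(Q)$. These three functions vanish for $t\ge2$, and Assumption \ref{A2.1} holds.

The state of $\bar u$ is $\bar y=0$, and its adjoint state is $\bar\varphi$. We have $\|\bar u(t)\|_\omega=\gamma(t)$ a.e.\ in $(0,1)$. For $t>1$ the control is singular: $\bar u=\bar\varphi=0$ in $\omega$.

Except in Theorem \ref{T4.1}, \Pb{} and \PbTn{} refer from now on to these data. The letters $c,C$ denote positive constants that do not depend on $\gamma_0$, $\gamma_1$, $T$, $\nu$, or the controls. A constant $C_\gamma$ may also depend on $\gamma_0$ and $\gamma_1$.

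\section{Local optimality without strong local optimality}\label{S3}

We first expand the cost around $\bar u$ and then estimate it from both sides. The first variation is denoted by
\[
P(v)=J'(\bar u)v=\int_0^1\theta(t)\int_\omega\psi v\dx\dt.
\]

\subsection{Second order expansion}

\begin{lemma}\label{L3.1}
Let $2\le T\le\infty$ and $u,\tilde u\in\uadt$. Put $v=u-\bar u$, $h=\tilde u-u$, and $z=Sv$. Then $C_\gamma^{-1}\|z\|_{Q_T}\le\|y_u\|_{Q_T}\le C_\gamma\|z\|_{Q_T}$, and
\begin{align}
|J_T'(u)h-P(h)-B_T(z,Sh)|&\le C\|v\|_{Q_1}\|h\|_{Q_1}+C_\gamma\|z\|_{Q_T}^{7/4}\|Sh\|_{Q_T},\label{E3.1}\\
|J_T(u)-J_T(\bar u)-P(v)-\tfrac12B_T(z,z)|&\le C\|v\|_{Q_1}^2+C_\gamma\|z\|_{Q_T}^{11/4}.\label{E3.2}
\end{align}
\end{lemma}

\begin{proof}
Let $y=y_u$, and let $\eta$ be the derivative of the state at $u$ in the direction $h$. Then
\[
Ly=v\chi_\omega-(e^y-1-y),\qquad L\eta=h\chi_\omega-(e^y-1)\eta.
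\]
We have $\|y\|_{Q_T}+\|y\|_{L^\infty(Q_T)}\le C_\gamma$. Since $\gamma\le C$ a.e.\ in $(0,1)$, we also have $\|y\|_{L^\infty(Q_1)}\le C$. The first equation yields $\|z\|_{Q_T}\le C_\gamma\|y\|_{Q_T}$. With $b=(e^y-1)/y\ge0$ we get $(\partial_t+A+b)(y-z)=(1-b)z$, whence $\|y\|_{Q_T}\le C_\gamma\|z\|_{Q_T}$. The same argument with $b=e^y$ gives $\|\eta\|_{Q_T}\le C_\gamma\|Sh\|_{Q_T}$.

From $J_T'(u)h=\int_{Q_T}(y+L^*\bar\varphi)\eta$ and an integration by parts,
\[
J_T'(u)h=P(h)+B_T(y,\eta)-\int_{Q_1}\theta\psi(e^y-1)\eta\dx\dt-\int_{Q_2}\phi(e^y-1-y)\eta\dx\dt.
\]
The first integral is bounded by $C\|y\|_{Q_1}\|\eta\|_{Q_1}\le C\|v\|_{Q_1}\|h\|_{Q_1}$. In $D\times(0,2)$ the function $|y|$ is a subsolution of the heat equation. After reflection in $x'$, the local maximum estimate gives $|y|\le C\|y\|_{Q_2}$ on the support of $\phi$. So the second integral is bounded by $C_\gamma\|y\|_{Q_T}^2\|\eta\|_{Q_T}$.

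It remains to replace $B_T(y,\eta)$ by $B_T(z,Sh)$. As $n\le3$, the norm of $e^{t(\Delta-2)}$ from $L^{8/7}(\Omega)$ to $L^2(\Omega)$ is at most $Ct^{-9/16}e^{-t}$, which belongs to $L^{8/5}(0,\infty)$. By Young's convolution inequality, $L^{-1}$ is bounded from $L^{8/7}(Q_T)$ to $L^2(Q_T)$, uniformly in $T$. H\"older's inequality and $\|y\|_{L^{8/3}(Q_T)}\le C_\gamma\|y\|_{Q_T}^{3/4}$ now give
\[
\|y-z\|_{Q_T}\le C_\gamma\|y\|_{Q_T}^{7/4},\qquad\|\eta-Sh\|_{Q_T}\le C_\gamma\|y\|_{Q_T}^{3/4}\|\eta\|_{Q_T}.
\]
This proves \eqref{E3.1}. That estimate is homogeneous in $h$, and integrating it along the segment from $\bar u$ to $u$ yields \eqref{E3.2}.
\end{proof}

Let $T_0\le T\le\infty$ and $u\in\uadt$. We extend $v=u-\bar u$ by zero for $t>T$ and split it into $v_{\rm a}=v\chi_{\{t<1\}}$ and $v_{\rm i}=v-v_{\rm a}$. We then define
\begin{equation}\label{E3.3}
\begin{gathered}
s=\int_Q\phi z_0\,Sv_{\rm i}\dx\dt,\qquad\zeta=Sv_{\rm i}-sz_0,\qquad w=\zeta+Sv_{\rm a},\\
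X^2=P(v)+\|\zeta\|_{Q_T}^2.
\end{gathered}
\end{equation}
Thus $z=Sv=sz_0+w$, and the coercivity in Proposition \ref{P2.1}(i) applies to $\zeta$. The next lemma shows in particular that $P(v)\ge0$.

\begin{lemma}\label{L3.2}
With this notation, and for $0\le\nu\le1$, we have
\begin{align}
&\|v\|_{Q_1}^2\le-2\int_{Q_1}\bar uv\dx\dt\le\gamma_0P(v),\label{E3.4}\\
&\|w\|_{Q_T}\le CX,\qquad B_T(w,w)\ge\frac{c_0}2\|\zeta\|_{Q_T}^2-C\|v\|_{Q_1}^2,\label{E3.5}\\
&|s|+\|w\|_{Q_T}\le C_\gamma\|y_u\|_{Q_T}^{1/2},\qquad\|y_u\|_{Q_T}^2\le C_\gamma\|y_u\|_{L^\infty(Q_T)},\label{E3.6}\\
&J_{T,\nu}(u)-J_{T,\nu}(\bar u)\ge cX^2+\frac\nu2\|v\|_{Q_T}^2-C\epsilon_T^2s^2-C|s|^{8/3}-C_\gamma\|z\|_{Q_T}^{11/4}.\label{E3.7}
\end{align}
\end{lemma}

\begin{proof}
For $t<1$ put $a(t)=\sign\theta(t)\int_\omega\psi v\dx$. Then
\begin{equation}\label{E3.8}
P(v)=\int_0^1|\theta|a\dt,\qquad B(z_0,w)=B(z_0,Sv)=\int_0^1\sign(\theta)\,a\dt.
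\end{equation}
Since $\|\bar u(t)+v(t)\|_\omega\le\|\bar u(t)\|_\omega$ a.e.\ in $(0,1)$, we get
\[
\|v(t)\|_\omega^2\le-2\int_\omega\bar uv\dx=2\gamma_0\varpi a,\qquad0\le a\le2\gamma m=2\gamma_0\varpi m^2.
\]
Together with \eqref{E2.4} this gives \eqref{E3.4}. Then \eqref{E3.5} follows from $\|Sv_{\rm a}\|_Q\le\|v\|_{Q_1}$, Proposition \ref{P2.1}(i), and Young's inequality.

In $Q_1$ we have $Sv_{\rm a}=z$, so the energy inequality yields $2\|Sv_{\rm a}\|_Q^2\le\int_{Q_1}vz\le C\|z\|_{Q_T}$. Hence $\|Sv_{\rm a}\|_{Q_T}+\|Sv_{\rm i}\|_{Q_T}\le C_\gamma\|z\|_{Q_T}^{1/2}$, which implies the first part of \eqref{E3.6}. The second part follows from $\|y_u\|_{Q_T}^2\le\int_{Q_T}vy_u$ and $\gamma\in L^1(0,\infty)$.

To prove \eqref{E3.7} we write
\[
B_T(z,z)=-\epsilon_T^2s^2+2sB(z_0,w)-2s\int_{Q^T}z_0w\dx\dt+B_T(w,w).
\]
By Proposition \ref{P2.1}(iii), $w$ lies in the closure of the range of $S$. So Proposition \ref{P2.1}(v) bounds the integral by $C\epsilon_TX$. Splitting $(0,1)$ according to whether $|\theta|\ge4|s|$ and using \eqref{E2.4}, we find
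\[
|sB(z_0,w)|\le|s|\int_0^1a\dt\le\tfrac14P(v)+C|s|^{8/3}.
\]
By \eqref{E3.4}, the Tikhonov term changes by at least $\frac\nu2\|v\|_{Q_T}^2-\frac{\gamma_0}2P(v)$. Inserting all this in \eqref{E3.2}, we bound the left side of \eqref{E3.7} from below by
\begin{multline*}
\big(\tfrac34-C\gamma_0\big)P(v)+\frac{c_0}4\|\zeta\|_{Q_T}^2+\frac\nu2\|v\|_{Q_T}^2\\
-\tfrac12\epsilon_T^2s^2-C\epsilon_T|s|X-C|s|^{8/3}-C_\gamma\|z\|_{Q_T}^{11/4}.
\end{multline*}
We take $C\delta_0\le\frac14$ and apply Young's inequality to $\epsilon_T|s|X$.
\end{proof}

\subsection{Controls with a boundary layer}
For $0<|s|\le1$ and $0\le\nu\le1$ we put
\[
r=\max\Big\{\Big(\frac{2C_1|s|}{\gamma_1}\Big)^{2/3},\,\nu^{1/4}\Big\}\le1,\qquad I_s=\Big\{t\in(0,1):0<-\frac{\theta(t)}s<\frac12\Big\},
\]
and
\begin{equation}\label{E3.9}
u^s(t)=\begin{cases}-\bar u(t)&\text{if }t\in I_s,\\ \bar u(t)&\text{if }t\in(0,1)\setminus I_s,\\ 2s\,v_r(t)&\text{if }t>1.\end{cases}
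\end{equation}
We also set $u^0=\bar u$. By Proposition \ref{P2.1}(iii), $u^s\in\uad$. Let $v^s=u^s-\bar u$ and $w^s=Sv^s-2sz_0$.

\begin{lemma}\label{L3.3}
With $R(s)=\nu^{1/4}s^2+\gamma_1^{-2/3}|s|^{8/3}+|s|^3$ we have
\begin{align}
&\|w^s\|_Q^2+\|v^s\|_{Q_1}^2+\nu\|u^s\|_{Q^1}^2\le CR(s),\label{E3.10}\\
&P(v^s)+sB(z_0,w^s)\le-c\gamma_0|s|^{8/3}.\label{E3.11}
\end{align}
\end{lemma}

\begin{proof}
From \eqref{E2.4} we get $\|v^s\|_{Q_1}^2=4\gamma_0^2\int_{I_s}\varpi^2m^2\dt\le C|s|^3$. Moreover,
\[
s^2\|Sv_r-z_0\|_Q^2+\nu s^2\|v_r\|_Q^2\le Cs^2(r+\nu r^{-3})\le Cs^2r.
\]
These two bounds imply \eqref{E3.10}.

For the control $u^s$, the function $a$ in \eqref{E3.8} equals $2\gamma_0\varpi m^2\chi_{I_s}$. Since $\sign\theta=-\sign s$ on $I_s$,
\[
P(v^s)+sB(z_0,w^s)=2\gamma_0\int_{I_s}(|\theta|-|s|)\varpi m^2\dt\le-\gamma_0|s|\int_{I_s}\varpi m^2\dt.
\]
The set $I_s$ contains an open interval of length $|s|^{1/3}/4$ with endpoint $\frac12$. On that interval $\varpi m^2\ge c(t-\frac12)^4$, by Proposition \ref{P2.1}(v). This proves \eqref{E3.11}.
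\end{proof}

\begin{theorem}\label{T3.1}
For the data of Section \ref{S2.2} there exists $\rho>0$ such that
\begin{equation}\label{E3.12}
J(u)\ge J(\bar u)+\|y_u-\bar y\|_{L^2(Q)}^{8/3}\quad\forall u\in\uad\text{ with }\|u-\bar u\|_{L^2(Q_\omega)}\le\rho.
\end{equation}
Thus $\bar u$ is a strict $L^2$-local solution of \Pb. However, $\bar u$ is not a strong local solution of \Pb.
\end{theorem}

\begin{proof}
We take $T=\infty$ and $\nu=0$. Proposition \ref{P2.1}(iv) gives $|s|^{8/3}\le C\|v\|_Q^{2/3}X^2$. The same bound holds for $\|w\|_Q^{8/3}$, because $\|w\|_Q\le C\min\{\|v\|_Q,X\}$. Hence it holds for $\|z\|_Q^{8/3}$ as well. Since $\|z\|_Q^{11/4}+\|y_u\|_Q^{8/3}\le C_\gamma\|z\|_Q^{8/3}$, estimate \eqref{E3.7} yields
\[
J(u)-J(\bar u)-\|y_u\|_Q^{8/3}\ge\big(c-C_\gamma\|v\|_Q^{2/3}\big)X^2.
\]
This proves \eqref{E3.12}. Strictness follows because $y_u=0$ only for $u=\bar u$.

Next we apply \eqref{E3.2} to $u^s$. By \eqref{E3.11} and $P(v^s)\ge0$ we have $sB(z_0,w^s)\le0$. Therefore
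\begin{align*}
J(u^s)-J(\bar u)&\le P(v^s)+2sB(z_0,w^s)+CR(s)+C_\gamma|s|^{11/4}\\
&\le-\big(c\gamma_0-C\gamma_1^{-2/3}\big)|s|^{8/3}+C_\gamma|s|^{11/4}.
\end{align*}
By \eqref{E2.5}, the bracket is positive if $\delta_0$ is small. As $\frac{11}4>\frac83$, we obtain $J(u^s)<J(\bar u)$ for all small $s\ne0$. The functions $v^s$ are bounded in $L^2(Q_\omega)$, and $Sv^s\to0$ as $s\to0$. Since $S$ is injective, $u^s\rightharpoonup\bar u$. By \eqref{E2.1}, $y_{u^s}\to\bar y$ uniformly in $Q$, so $\bar u$ is not a strong local solution.
\end{proof}

\section{Approximation by finite horizon problems}\label{S4}

We begin with a positive result for general data. Its proof is the usual localization argument for Tikhonov regularization; compare \cite[section 4]{CK2023}. By \eqref{E2.2},
\[
\sigma_T:=\sup_{u\in\uad}\frac12\|y_u-y_d\|_{Q^T}^2\longrightarrow0\quad\text{as }T\to\infty.
\]

\begin{theorem}\label{T4.1}
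Let Assumption \ref{A2.1} hold, and let $\bar u$ be a strict $L^2$-local solution of \Pb. Suppose that $\nu_T>0$, $\nu_T\to0$, and $\sigma_T/\nu_T\to0$. Then, for large $T$, there are $L^2$-local solutions $u_T$ of $({\rm P}_{T,\nu_T})$ such that $\|u_T-\bar u\|_{Q_T}\to0$.
\end{theorem}

\begin{proof}
Let $\rho$ be as in Definition \ref{D2.1}. Let $u_T$ minimize $J_{T,\nu_T}$ over the controls $u\in\uadt$ with $\|u-\bar u\|_{Q_T}\le\rho$, and extend it by $\bar u$ for $t>T$. Comparison with $\bar u$ gives
\[
J(u_T)+\frac{\nu_T}2\|u_T\|_Q^2\le J(\bar u)+\frac{\nu_T}2\|\bar u\|_Q^2+\sigma_T.
\]
Every weak limit point lies in the ball and has cost at most $J(\bar u)$. Hence $u_T\rightharpoonup\bar u$. Since $J(u_T)\ge J(\bar u)$, we also have $\|u_T\|_Q^2\le\|\bar u\|_Q^2+2\sigma_T/\nu_T$. So the convergence is strong, and the added constraint is inactive for large $T$.
\end{proof}

Our main result shows that the regularization cannot be omitted, even if only the states are required to converge.

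\begin{theorem}\label{T4.2}
For the data of Section \ref{S2.2} there exist $\varepsilon>0$ and $\nu_*>0$ with the following property. If $T_0\le T<\infty$ and $0\le\nu\le\nu_*e^{-8\mu T}$, then every $L^2$-local solution $u$ of \PbTn, and hence every strong local solution, satisfies
\begin{equation}\label{E4.1}
\|y_u-\bar y\|_{L^2(Q_T)}\ge\varepsilon\qquad\text{and}\qquad\|y_u-\bar y\|_{L^\infty(Q_T)}\ge\varepsilon.
\end{equation}
In particular, no sequence of local solutions of $({\rm P}_{T_k})$ with $T_k\to\infty$, extended by zero, converges weakly to $\bar u$ in $L^2(Q_\omega)$.
\end{theorem}

\begin{proof}
By \eqref{E3.6} and \eqref{E2.1}, it suffices to prove the first inequality in \eqref{E4.1}. Let $\delta\in(0,1)$ be a small constant, to be fixed below. By Proposition \ref{P2.1}(ii) we can choose $\nu_*$ so that
\begin{equation}\label{E4.2}
\nu^{1/4}\le\delta\epsilon_T^2\le1.
\end{equation}
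Suppose that $u$ is an $L^2$-local solution of \PbTn{} with $\|y_u\|_{Q_T}<\varepsilon$. We exclude two cases.\vspace{2mm}

{\em Case I: $u\ne\bar u$ on $(0,T)$.} Let $s,\zeta,w,X$ be given by \eqref{E3.3}. By \eqref{E3.6}, $|s|+\|w\|_{Q_T}\le C_\gamma\sqrt\varepsilon$, so we may assume that $|s|\le1$. We test the first-order optimality condition with the control $u^s$ of \eqref{E3.9}. For $h=u^s-u$ it reads
\begin{equation}\label{E4.3}
0\le J_T'(u)h+\nu\int_{Q_T}uh\dx\dt.
\end{equation}
In $Q_T$ we have $z=sz_0+w$ and $Sh=sz_0-w+w^s$. The two terms that pair $z_0$ with $w$ cancel, and therefore
\begin{align*}
B_T(z,Sh)&=-\epsilon_T^2s^2-B_T(w,w)+sB(z_0,w^s)-s\int_{Q^T}z_0w^s\dx\dt+B_T(w,w^s)\\
&\le-\epsilon_T^2s^2-\frac{c_0}2\|\zeta\|_{Q_T}^2+C\gamma_0P(v)+sB(z_0,w^s)+C(\epsilon_T|s|+X)\sqrt{R(s)}.
\end{align*}
Here we used \eqref{E3.4}, \eqref{E3.5}, and \eqref{E3.10}. Since $\|u^s\|_{Q_1}=\|\bar u\|_{Q_1}$, the same estimates give
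\begin{align*}
\nu\int_{Q_T}uh\dx\dt&\le\frac\nu2\big(\|u^s\|_{Q_T}^2-\|u\|_{Q_T}^2\big)\\
&\le-\nu\int_{Q_1}\bar uv\dx\dt+\frac\nu2\|u^s\|_{Q^1}^2\le\frac{\gamma_0}2P(v)+CR(s).
\end{align*}
As $\|w^s\|_Q\le C|s|$, the right side of \eqref{E3.1} is at most
\[
C\gamma_0P(v)+CR(s)+C_\gamma\big(|s|+\|w\|_{Q_T}\big)^{11/4}.
\]
We insert these three bounds and $P(h)=P(v^s)-P(v)$ in \eqref{E4.3}. With \eqref{E3.11} we obtain
\begin{multline*}
(1-C\gamma_0)P(v)+\frac{c_0}2\|\zeta\|_{Q_T}^2+\epsilon_T^2s^2+c\gamma_0|s|^{8/3}\\
\le C(\epsilon_T|s|+X)\sqrt{R(s)}+CR(s)+C_\gamma\big(|s|+\|w\|_{Q_T}\big)^{11/4}.
\end{multline*}
For small $\delta_0$, Young's inequality and the definition of $R(s)$ lead to
\[
cX^2+\big(\tfrac12\epsilon_T^2-C\nu^{1/4}\big)s^2+\big(c\gamma_0-C\gamma_1^{-2/3}\big)|s|^{8/3}\le C_\gamma\big(|s|+\|w\|_{Q_T}\big)^{11/4}.
\]
By \eqref{E4.2}, the first bracket is nonnegative if $\delta$ is small. By \eqref{E2.5}, the second one is at least $c\gamma_0/2$ if $\delta_0$ is small. Using $\|w\|_{Q_T}\le CX$ we arrive at
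\[
X^2+|s|^{8/3}\le C_\gamma\big(|s|^{1/12}+\|w\|_{Q_T}^{3/4}\big)\big(X^2+|s|^{8/3}\big).
\]
If $\varepsilon$ is small, independently of $T$ and $\nu$, this forces $X=s=0$. Then $Sv=0$ in $Q_T$, so $u=\bar u$, a contradiction.\vspace{2mm}

{\em Case II: $u=\bar u$ on $(0,T)$.} Take $r=\delta\epsilon_T^2$, which is positive by Proposition \ref{P2.1}(ii). For small $\tau>0$ the control $\bar u+\tau v_r$ is admissible. Since $v_r=0$ for $t<1$ and $\bar u=0$ for $t>1$, estimate \eqref{E3.2} gives
\[
J_{T,\nu}(\bar u+\tau v_r)-J_{T,\nu}(\bar u)=\frac{\tau^2}2\Big[B_T(Sv_r,Sv_r)+\nu\|v_r\|_{Q_T}^2\Big]+o(\tau^2).
\]
The function $e_r=Sv_r-z_0$ belongs to $Z$, so $B(z_0,e_r)=0$. Moreover $\nu\le r^4$ by \eqref{E4.2}. Hence the square bracket equals
\[
-\epsilon_T^2-2\int_{Q^T}z_0e_r\dx\dt+B_T(e_r,e_r)+\nu\|v_r\|_{Q_T}^2\le-\tfrac12\epsilon_T^2+Cr=\big(C\delta-\tfrac12\big)\epsilon_T^2.
\]
This is negative for small $\delta$. So $\bar u$ is not an $L^2$-local solution of \PbTn.
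\end{proof}

The range of $\nu$ in Theorem \ref{T4.2} is optimal up to a constant factor.

\begin{theorem}\label{T4.3}
For the data of Section \ref{S2.2} there exists $\nu^*<\infty$ such that the restriction of $\bar u$ to $(0,T)$ is a strict strong local solution of \PbTn{} whenever $T_0\le T<\infty$ and $\nu^*e^{-8\mu T}\le\nu\le1$.
\end{theorem}

\begin{proof}
Let $u\in\uadt$, with the notation \eqref{E3.3}. By Proposition \ref{P2.1}(iv),
\[
\nu^{1/4}s^2\le C\big(\nu\|v\|_{Q_T}^2\big)^{1/4}(X^2)^{3/4}\le C\big(\nu\|v\|_{Q_T}^2+X^2\big).
\]
Thus the two positive terms on the right of \eqref{E3.7} add up to at least $c\nu^{1/4}(X^2+s^2)$. If $\nu^*$ is large, Proposition \ref{P2.1}(ii) shows that half of this absorbs $C\epsilon_T^2s^2$. Consequently,
\[
J_{T,\nu}(u)-J_{T,\nu}(\bar u)\ge\Big[c\nu^{1/4}-C_\gamma\big(|s|+\|w\|_{Q_T}\big)^{2/3}\Big](X^2+s^2).
\]
By \eqref{E3.6}, the square bracket is positive when $\|y_u\|_{L^\infty(Q_T)}$ is small enough, depending on $\nu$. Finally, $X=s=0$ only for $u=\bar u$.
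\end{proof}

\begin{remark}
In the example, the right side of the error estimate \cite[(4.2)]{CJ} reduces for $T\ge2$ to a multiple of $\|y_{u_T}(T)\|_\Omega$. By \eqref{E2.2} this tends to zero uniformly over the admissible controls. By Theorem \ref{T4.2}, the left side is at least $\varepsilon$ for every choice of local solutions $u_T$ with $T\ge T_0$. Hence that estimate fails, with any H\"older exponent, if the second-order sufficient condition is replaced by the growth condition \eqref{E3.12}.
\end{remark}

\appendix
\section{Estimates for the linearized and adjoint equations}\label{SA}

This appendix proves Proposition \ref{P2.1}. A hat denotes the Laplace transform in time, with variable $\lambda$. We write $k=\sqrt{2+\lambda}$ and $\Pi=\{\re\lambda\ge-1\}$. In $\Pi$ we have $\re k\ge1$ and $|\arg k|\le\pi/4$. The notation $a\asymp b$ means $ca\le b\le Ca$. We use the Paley--Wiener theorem, which identifies the Laplace transforms of $L^2(0,\infty)$ functions with the Hardy space of the right half-plane. We also use maximal $L^2$ regularity for $L$ and $L^*$, which on the box $\Omega$ follows from the cosine expansion.

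\begin{lemma}\label{LA.1}
There are numbers $\mu_j=2+q_j^2$, $j\ge1$, with $(j-\frac12)\pi<q_j<j\pi$ and $\mu_1=\mu$, and a constant $H_0>0$, such that the functions
\[
H(\lambda)=H_0\prod_{j\ge1}\Big(1+\frac\lambda{\mu_j}\Big),\qquad M(x,\lambda)=\frac{\cosh(kx)}{H(\lambda)},\quad0\le x\le1,
\]
satisfy $\|M(\cdot,i\xi)\|_{(0,1)}=1$ for all real $\xi$. For $\lambda\in\Pi$ they satisfy
\begin{equation}\label{EA.1}
\|M(\cdot,\lambda)\|_{(0,1)}\asymp1,\quad|M(x,\lambda)|\le C|k|^{1/2}e^{-(1-x)\re k},\quad|M(1,\lambda)|\ge c.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_\pm(x)=\cosh(x\sqrt{2\pm\lambda})$ and $\Phi(\lambda)=\int_0^1c_+c_-\dx$. The function $\Phi$ is even, entire of order at most $\frac12$, and positive on $[-2,2]$.

Suppose that $\Phi(\lambda)=0$. Then $\lambda\ne0$, so $c_+$ and $c_-$ are linearly independent. Since $(c_+'c_--c_+c_-')(1)=2\lambda\Phi(\lambda)=0$, some nonzero combination $e$ of $c_+$ and $c_-$ satisfies $e(\pm1)=e'(\pm1)=0$. From $(2-\partial_x^2)^2e=\lambda^2e$ we get $\int_{-1}^1|2e-e''|^2=\lambda^2\int_{-1}^1|e|^2$. Hence $\lambda$ is real.

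For $\lambda=2+q^2$ with $q>0$, and $\tilde q=\sqrt{4+q^2}$, we compute
\[
(q^2+\tilde q^2)\Phi(\lambda)=\tilde q\sinh\tilde q\cos q+q\cosh\tilde q\sin q.
\]
This vanishes exactly when $q\tan q+\tilde q\tanh\tilde q=0$. The latter function has a positive derivative wherever it is defined, and it is positive on $(0,\frac\pi2)$ and at the points $j\pi$. So it has one simple zero $q_j$ in each interval $((j-\frac12)\pi,j\pi)$ and no other positive zero. With $H_0=\Phi(0)^{1/2}$, Hadamard's factorization theorem gives $\Phi(\lambda)=H(\lambda)H(-\lambda)$. For $\lambda=i\xi$ this reads $|H(i\xi)|^2=\int_0^1|\cosh(kx)|^2\dx$, which is the first claim.

In $\Pi$ we have $\sinh(x\re k)\le|\cosh(kx)|\le\cosh(x\re k)$, and therefore
\[
\int_0^1|\cosh(kx)|^2\dx\asymp|k|^{-1}e^{2\re k}.
\]
Thus $G=Hk^{1/2}e^{-k}$ satisfies $|G|\asymp1$ on the imaginary axis. When $i\xi$ is replaced by $i\xi-1$, the modulus of the $j$th factor of $H$ is multiplied by a number in $[1-1/\mu_j,1]$, and $k$ changes by at most $\frac12$. Hence $|G|\asymp1$ on $\partial\Pi$. In $\Pi$ we have $0<H(-1)\le|H(\lambda)|\le H_0\cosh\sqrt{|\lambda|}$. The Phragm\'en--Lindel\"of principle therefore applies to $G$ and to $1/G$. It gives $|G|\asymp1$ in $\Pi$, and \eqref{EA.1} follows.
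\end{proof}

\begin{lemma}\label{LA.2}
For $0<x\le\frac12$, $M(x,\cdot)$ is the Laplace transform of a function $K(x,\cdot)$ that vanishes for $t\le0$ and is positive for $t>0$. The functions $K$ and $\partial_tK$ are bounded and continuous on $(0,\frac12]\times\mathbb R$.
\end{lemma}

\begin{proof}
Everything except positivity follows from \eqref{EA.1} and the inversion formula. Put $a_j=2+(j-\frac12)^2\pi^2/x^2$. Then $a_j\ge2+j^2\pi^2>\mu_j$, and the product formula for the hyperbolic cosine gives
\[
\frac{M(x,\lambda)}{M(x,0)}=\prod_{j\ge1}\frac{1+\lambda/a_j}{1+\lambda/\mu_j}=\prod_{j\ge1}\Big[\frac{\mu_j}{a_j}+\Big(1-\frac{\mu_j}{a_j}\Big)\frac{\mu_j}{\mu_j+\lambda}\Big].
\]
Hence $K(x,\cdot)/M(x,0)$ is the density of a sum of independent random variables $Y_j$, where $Y_j$ is zero with probability $\mu_j/a_j$ and otherwise is exponential with rate $\mu_j$. The sum converges because $\sum1/\mu_j<\infty$.

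Let $Y=\sum_{j\ge2}Y_j$. Any finite number of the $Y_j$ vanish simultaneously with positive probability, and the remaining tail has arbitrarily small expectation. So $\mathbb P(Y<t)>0$ for all $t>0$. The exponential part of $Y_1$ gives $K(x,t)\ge c(x)e^{-\mu_1t}\,\mathbb P(Y<t)$ for a.a.\ $t>0$, with $c(x)>0$. Continuity of $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2.1}]
{\em Construction of $\phi$ and $z_0$.} The Fourier multiplier $M(x_1,i\xi)$ defines an isometry $\mathcal T$ from $L^2(\mathbb R)$ into $L^2((0,1)\times\mathbb R)$ that commutes with time translations. By \eqref{EA.1}, if $\beta$ vanishes for $t<1$, so does $\mathcal T\beta$. For $x_1\le\frac12$ we have $\mathcal T\beta=K(x_1,\cdot)*\beta$.

Choose a smooth $\phi$ that is positive in $(\frac14,\frac12)\times(1,2)$ and zero elsewhere. For $\beta\in L^2(1,\infty)$, extended by zero,
\[
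\iint\phi\,(\mathcal T\beta)^2\dx_1\dt=(\mathcal K\beta,\beta)_{L^2(1,2)},
\]
where $\mathcal K$ is the integral operator on $L^2(1,2)$ with kernel
\[
(\tau,\tau')\mapsto\iint\phi(x_1,t)K(x_1,t-\tau)K(x_1,t-\tau')\dx_1\dt.
\]
By Lemma \ref{LA.2} this kernel is symmetric, of class $C^1$ on $[1,2]^2$, and positive in $(1,2)^2$. Jentzsch's theorem \cite[section V.6]{Schaefer} states that the largest eigenvalue of such an operator is positive and simple, with a positive eigenfunction $\beta_0$. We multiply $\phi$ by a constant so that this eigenvalue is $1$, and we extend $\beta_0$ by zero. Since $\beta_0\in C^1[1,2]$, an integration by parts gives
\begin{equation}\label{EA.2}
|e^\lambda\hat\beta_0(\lambda)|\le\frac C{1+|\lambda|}\quad\text{for }\re\lambda\ge-\mu_2.
\end{equation}
We define $z_0=\mathcal T\beta_0$ for $x_1<1$ and $z_0=0$ for $x_1>1$. Then $z_0\in Z$, and $z_0>0$ for $0<x_1\le\frac12$, $t>1$. Once $d$ is fixed, we scale $\beta_0$ so that $\|z_0\|_Q=1$.\vspace{2mm}

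{\em Proof of {\rm(i)}.} Let $z\in Z$. In $D\times(0,\infty)$ we write $z=z^0+z^\perp$, where $z^0$ is the mean over $x'$. For $\re\lambda>0$, the function $\hat z^0(\cdot,\lambda)$ extends to an even solution of $e''=k^2e$. It is therefore a holomorphic scalar multiple of $M(\cdot,\lambda)$. By \eqref{EA.1} and the Paley--Wiener theorem, $z^0=\mathcal T\beta$ for some $\beta\in L^2(1,\infty)$.

If $n>1$, take $\eta\in C_c^\infty(0,1)$ with $\eta=1$ on $[\frac14,\frac12]$, and test the equation for $z^\perp$ with $\eta(x_1)^2z^\perp$. Poincar\'e's inequality in $x'$ gives
\[
\frac{\pi^2}{d^2}\|\eta z^\perp\|_{Q_2}^2\le\|\nabla(\eta z^\perp)\|_{Q_2}^2\le\|\eta'z^\perp\|_{Q_2}^2.
\]
As $\phi$ does not depend on $d$, we can fix $d$ so small that $\int\phi(z^\perp)^2\le\frac12\|z^\perp\|_{D\times(0,\infty)}^2$ for all $z\in Z$. Then
\[
B(z,z)\ge\|z\|_{Q_\omega}^2+\tfrac12\|z^\perp\|_{D\times(0,\infty)}^2+d^{n-1}\big[\|\beta\|_{(1,\infty)}^2-(\mathcal K\beta,\beta)_{L^2(1,2)}\big]\ge0,
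\]
and $B(z,z)=0$ exactly when $z\in\mathbb Rz_0$. The Cauchy--Schwarz inequality for $B$ yields $B(z_0,\cdot)=0$ on $Z$.

Suppose that the coercivity fails for every $c_0$ and $T_0$. Then there are $T_i\in[i+2,\infty]$ and $\zeta_i\in Z$ with $\int\phi z_0\zeta_i=0$, $\|\zeta_i\|_{Q_{T_i}}=1$, and $\int\phi\zeta_i^2\ge1-1/i$. A subsequence of $\zeta_i\chi_{\{t<T_i\}}$ converges weakly in $L^2(Q)$ to some $\zeta\in Z$. By interior estimates for the heat equation, the convergence is uniform on the support of $\phi$. Hence $\|\zeta\|_Q^2\le1\le\int\phi\zeta^2$, so $\zeta$ is a nonzero multiple of $z_0$. This contradicts $\int\phi z_0\zeta=0$.\vspace{2mm}

{\em Proof of {\rm(ii)}.} Fix $\mu'\in(\mu_1,\mu_2)$. Let $\lambda=\sigma+i\xi$ with $-\mu'\le\sigma\le0$ and $|\xi|\ge2\mu'$. Comparing the products factor by factor gives $|H(\lambda)|\ge c|H(i\xi)|$. Also $|k(\lambda)-k(i\xi)|\le C$. Hence $\|M(\cdot,\lambda)\|_{(0,1)}\le C$ for such $\lambda$.

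In the half-plane $\re\lambda\ge-\mu'$, the only singularity of $Me^\lambda\hat\beta_0$ is a simple pole at $-\mu$. Its residue is $\alpha\cos(q_1x_1)$, where $\alpha\ne0$ because $\hat\beta_0(-\mu)>0$. By \eqref{EA.1}, \eqref{EA.2}, and the bound just obtained, subtracting the principal part leaves an element of the $L^2(0,1)$-valued Hardy space of this half-plane. This means that
\[
e^{\mu't}\big[z_0(x_1,t+1)-\alpha e^{-\mu t}\cos(q_1x_1)\big]\in L^2((0,1)\times(0,\infty)).
\]
So (ii) holds for large $T$. It extends to all $T\ge0$ because $\epsilon_T$ is nonincreasing and at most $1$.\vspace{2mm}

{\em Proof of {\rm(iii)}.} We continue a smoothed copy of $z_0$ into $\omega$ by a layer whose width depends on the frequency. For $\lambda\in\Pi$ let
\[
b=e^\lambda\hat\beta_0M(1,\lambda),\qquad F=(1+rk^2)^{-2},\qquad\kappa=k+r^{-1}k^{-2/3}.
\]
By \eqref{EA.1} and \eqref{EA.2}, $|b|\le C|k|^{-3/2}$. Furthermore,
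\begin{gather*}
|F|\le C(1+r|k|^2)^{-2},\qquad|1-F|\le C\min\{1,r|k|^2\},\\
\re\kappa\asymp|\kappa|\asymp|k|+r^{-1}|k|^{-2/3}.
\end{gather*}
The last relation holds because both terms of $\kappa$ have argument in $[-\frac\pi4,\frac\pi4]$. Fix $\chi\in C^\infty[0,1]$ equal to $1$ near $0$ and to $0$ near $1$, and set
\[
E(\tau)=\chi(\tau)\big[1+(\kappa+k\tanh k)\tau\big]e^{-\kappa\tau}.
\]
Then $E(0)=1$, $E'(0)=k\tanh k$, and $\|E^{(l)}\|_{(0,1)}\le C|\kappa|^{l-1/2}$ for $l=0,2$. The function
\[
U(x_1,\lambda)=\begin{cases}Fb\cosh(kx_1)/\cosh k&\text{if }0<x_1<1,\\ Fb\,E(x_1-1)&\text{if }1<x_1<2\end{cases}
\]
belongs to $H^2(0,2)$ and satisfies the Neumann conditions. It solves $k^2U-U''=V\chi_{(1,2)}$ with $V=Fb\,(k^2E-E'')(x_1-1)$. The function $V$ is holomorphic in $\lambda$ and real for real $\lambda$, and
\[
\|V(\cdot,\lambda)\|_{(1,2)}\le C|F||k|^{-3/2}|\kappa|^{3/2}\le C\big(|F|+r^{-3/2}|k|^{-5/2}\big).
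\]
The integral of this bound over any vertical line in $\Pi$ is at most $Cr^{-3/2}$. So $V$ is the transform of a real function $v$ with $\|v(t)\|_{(1,2)}\le Cr^{-3/2}e^{\sigma t}$ for every $\sigma\ge-1$. In particular $v=0$ for $t<0$.

We put $v_r(x,t)=v(x_1,t-1)$. The choice $\sigma=-1$ gives the first estimate in (iii). The transform of $Sv_r$ is $e^{-\lambda}U$. By Plancherel's theorem on the line $\lambda=i\xi$,
\begin{align*}
\|Sv_r-z_0\|_Q^2&\le C\int_{\mathbb R}\big(|1-F|^2|\hat\beta_0|^2+|b|^2|\kappa|^{-1}\big)\,\mathrm d\xi\\
&\le C\int_{\mathbb R}\big(\min\{|k|^{-4},r^2\}+r|k|^{-7/3}\big)\,\mathrm d\xi\le Cr.
\end{align*}

{\em Proof of {\rm(iv)}.} By \eqref{EA.1}, \eqref{EA.2}, and dominated convergence, $z_0(x_1,\cdot)$ has a limit $z_*$ in $L^2(\mathbb R)$ as $x_1\uparrow1$, with $\hat z_*=M(1,\cdot)\hat\beta_0$. The function $1/M(1,\cdot)$ is bounded and holomorphic in the right half-plane. If $z_*$ vanished for $t<2$, then so would $\beta_0$. Hence $z_*\ne0$ in $\mathcal H=L^2(\Omega'\times(0,2))$.

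Choose $\eta\in L^\infty(-1,1)$ with $\int_{-1}^1\eta=\int_{-1}^1\tau\eta(\tau)\,\mathrm d\tau=0$ and $\int_{-1}^0\eta=1$. For $0<r\le1$ define
\[
\Lambda_rz=\int_{-1}^1\eta(\tau)\,z(1+r\tau,\cdot)\,\mathrm d\tau\in\mathcal H.
\]
The Cauchy--Schwarz inequality gives $\|\Lambda_rz\|_{\mathcal H}\le Cr^{-1/2}\|z\|_{Q_2}$. Taylor's formula and maximal regularity give
\[
\|\Lambda_rSv\|_{\mathcal H}\le Cr^{3/2}\|\partial_{x_1}^2Sv\|_{Q_2}\le Cr^{3/2}\|v\|_{Q_2}.
\]
Since $z_0=0$ for $x_1>1$, we have $\Lambda_rz_0\to z_*$ as $r\to0$. Thus there is $r_0>0$ such that, with $\zeta=Sv-sz_0$,
\[
|s|\le C\big(r^{3/2}\|v\|_{Q_T}+r^{-1/2}\|\zeta\|_{Q_T}\big)\quad\text{for }0<r\le r_0.
\]
If $\zeta=0$ in $Q_T$, we let $r\to0$. Otherwise we note that $\|\zeta\|_{Q_T}\le C_2\|v\|_{Q_T}$ by the definition of $s$, and we take $r=r_0\big(\|\zeta\|_{Q_T}/(C_2\|v\|_{Q_T})\big)^{1/2}$.\vspace{2mm}

{\em Proof of {\rm(v)}.} By (i), $\int_{Q_\omega}\psi v=B(z_0,Sv)=0$ whenever $v=0$ for $t<1$. So $m=0$ on $[1,\infty)$.

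Suppose that $\psi(1)=0$. Then $\psi=0$ in $Q_1$, and $B(z_0,\cdot)$ vanishes on the closure of the range of $S$. By (iii), this closure contains $\tilde z=z_0(\cdot,\cdot+1)$. The functions $\beta_0$ and $\beta_0(\cdot+1)$ are orthogonal and $\mathcal T$ is an isometry, so $\int_Qz_0\tilde z=0$. It follows that $B(z_0,\tilde z)=-\int_Q\phi z_0\tilde z<0$, a contradiction. Hence, for $t<1$, the function $\psi(t)=e^{(1-t)(\Delta-2)}\psi(1)$ is nonzero. It is real analytic in $\Omega$, so $m(t)>0$.

Finally, let $2\le T<\infty$ and $\tilde\psi(t)=(t-T+1)^+\psi(2T-t)$ for $t\le T$. Maximal regularity on $Q^T$ gives $\|L^*\tilde\psi\|_{Q_T}\le C\|L^*\psi\|_{Q^T}=C\epsilon_T$. Both $\psi|_{Q^T}$ and $\tilde\psi$ vanish for $x\in\omega$. For $z=Sv$, two integrations by parts therefore give
\[
\int_{Q^T}z_0z\dx\dt=\int_\Omega\psi(T)z(T)\dx=-\int_{Q_T}z\,L^*\tilde\psi\dx\dt.
\]
This proves the last estimate on the range of $S$, and it extends to the closure by continuity.
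\end{proof}

\end{document}
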